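# Online Budgeted Maximum Coverage on a Known Set System: The Exact Deterministic Ratio Whenever It Exceeds 10

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Online Budgeted Maximum Coverage problem (OBMC), sets are offered one at a time, each with a cost, and a preemptive algorithm maintains a collection of them within a budget. Rawitz and Rosén bounded the deterministic competitive ratio in terms of the largest cost $r$, the largest set weight $\Delta$, and the total weight $w(U)$. We study this ratio separately for every set system. The set system is known, the costs and the order are not, and a set may be offered repeatedly. We define a polynomial-time computable parameter $\kappa$ of the set system and prove that the optimal deterministic ratio lies between $\kappa$ and $\max\{\kappa,10\}$. It is therefore exactly $\kappa$ whenever $\kappa\ge10$. The same holds for every monotone submodular objective.

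As consequences, the worst ratio over weighted ground sets of $n$ elements is $(1+o(1))\,n/\ln n$, where the previous lower bound was $\Omega(\sqrt n)$, and the known ratio $\Delta+1$ is optimal. If only $w(U)\ge90$ is known and element weights are at least 1, the optimal ratio is $(1+\sqrt{1+4w(U)})/2$. Without knowledge of $w(U)$, no deterministic algorithm is $o(w(U))$-competitive, which answers a question of Rawitz and Rosén. Finally, we raise the deterministic lower bound for equal costs from 2 to 2.1.

**Keywords:** budgeted coverage, online algorithms, lower bounds, submodular maximization, removable online knapsack

## 1 Introduction

An instance of Budgeted Maximum Coverage consists of a weighted ground set $U$, subsets of $U$ with costs, and a budget. One seeks an affordable collection of subsets whose union is as heavy as possible. In the online version, OBMC, the subsets are revealed one at a time. The algorithm may discard sets that it holds, but it cannot recover a set that it has discarded or rejected.

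Rawitz and Rosén [12] introduced OBMC. With the budget and the smallest allowed element weight both normalized to 1, they gave deterministic algorithms with ratios $4/(1-r)$ and $\Delta+1$. For known $w(U)$ they obtained $O(\min\{\Delta,\sqrt{w(U)}\})$. They also showed that each of these bounds has the right order of magnitude on some instances.

These parameters do not determine how hard a given set system is. For example, let the elements have weights $1,2,\dots,n$, and allow every subset at every cost. The bounds above give a ratio of $O(n)$, while we show that the optimal ratio is $(1+o(1))n^{2/3}$. In this paper we give one lower bound construction that applies to every set system, and we prove that it cannot be improved on any set system where it yields at least 10.

### 1.1 Our Contributions

All our results concern deterministic algorithms. Let $\mathcal F$ be a *catalog* of sets known to the algorithm. The adversary offers members of $\mathcal F$ in any order and at any costs, possibly more than once. Let $\rho(\mathcal F)$ be the optimal competitive ratio, and define

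$$\kappa(\mathcal F)=\max_{S_1,\dots,S_t\in\mathcal F}\ \min_{i\le t}\ \max_{j\le t}\ \frac{w(S_1\cup\dots\cup S_i\cup S_j)}{w(S_i)}\ .$$

Our main result (Theorem 3.5) is

$$\kappa(\mathcal F)\le\rho(\mathcal F)\le\max\{\kappa(\mathcal F),10\}\ .$$

It holds for all monotone submodular objectives. Both $\kappa$ and the algorithm can be computed in time polynomial in $|\mathcal F|$. The proof rests on a min-max relation: the best sequence for the adversary has the same value as the best partition of $\mathcal F$ into priority levels for the algorithm.

The two modeling assumptions affect the answer by at most a constant factor. Without repeated offers, the ratio is still at least $\kappa/2$ when $\kappa\ge4$. An algorithm that knows only $\kappa$, and not the catalog, can achieve $2\kappa+13$.

We then determine how far the bounds of [12] can be improved. In the table, element weights are at least 1 and repeated offers are allowed.

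| Known in advance | Bounds in [12] | Optimal ratio |
|---|---|---|
| $\Delta$ | $\Omega(\Delta)$, and at most $\Delta+1$ | $\Delta+1$ |
| $w(U)=W\ge90$ | $\Theta(\sqrt W)$ | $(1+\sqrt{1+4W})/2$ |
| number of elements $n$ | $\Omega(\sqrt n)$, tight for unit weights | $(1+o(1))\,n/\ln n$ |
| nothing | is $O(\sqrt{w(U)})$ possible? | not $o(w(U))$ |

The last two rows also hold for Removable Online Knapsack (ROK), in which the offered sets are pairwise disjoint. Rawitz and Rosén further asked for one algorithm that attains all of their deterministic bounds, and for an extension to submodular objectives. The last row rules out such an algorithm when $w(U)$ is unknown. When it is known, we give one that attains the bounds up to a factor of 4, for every monotone submodular objective.

Finally, we show that the constant 10 cannot be lowered below 2.1. The same construction gives a lower bound of 2.1 for Online Maximum Coverage, where all costs equal $1/k$, for all large $k$ divisible by 5.

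### 1.2 Related Work

Iwama and Zhang [8] showed that the deterministic ratio of ROK is unbounded. Their adversary, like that of [12], offers an item that fills the budget and then cheap items that conflict with it. Our lower bound refines this idea. Randomization gives ratio 2 for ROK [6, 7] and ratio 8 for OBMC [12]. For monotone submodular objectives, a result of Chan, Jiang, Tang and Wu [5] on vector packing gives a deterministic ratio of $O(1/(1-r)^2)$ for a single budget.

For equal costs, ratio 4 was obtained by Saha and Getoor [13] for coverage, and in [2, 3] for monotone submodular objectives. Chan et al. [4] gave an algorithm whose ratio tends to about 3.146 as $k$ grows. For submodular objectives they proved this optimal among algorithms that accept an item only if the objective strictly increases. For unrestricted deterministic algorithms, the best published lower bound we know of is 2, due to Ausiello et al. [1] and Buchbinder, Feldman and Schwartz [2]. From these bounds we borrow the idea of ending the input by cheaply covering what the algorithm already holds.

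Our procedure **queue** and its analysis are a cost-weighted form of Kuhnle's QuickStream [10]. The proof of our min-max relation resembles the smallest-last ordering of Matula and Beck [11]. Offline, the problem has an $e/(e-1)$-approximation [9, 14].

### 1.3 The Model

A *catalog* is a finite nonempty family $\mathcal F$ together with a monotone submodular function $f:2^{\mathcal F}\to\mathbb R_{\ge0}$. We assume that $f(\emptyset)=0$ and that every single member has positive value. In OBMC the members are nonempty subsets of $U$, element weights are at least 1, and $f$ is the weight of the union.

The input is a finite sequence of *offers*. An offer $X$ is a member of $\mathcal F$ with a cost $c(X)\in(0,1]$, and several offers may carry the same member. The value of a collection of offers is the value of the members it carries. This is again a monotone submodular function. Commas inside $f$ denote unions, and $f(\mathcal X\mid\mathcal Y)=f(\mathcal X,\mathcal Y)-f(\mathcal Y)$.

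After each arrival, the algorithm chooses a collection of total cost at most 1 from the new offer and the offers it holds. Let ALG be its final collection and OPT an optimal one. The algorithm is $R$-competitive if $f(\mathrm{OPT})\le R\cdot f(\mathrm{ALG})$ on every input. We write $\rho(\mathcal F)$ for the infimum of such $R$ over deterministic algorithms that know the catalog. The largest cost and the largest value of a single offer are denoted by $r$ and $\Delta$.

## 2 Deterministic Lower Bound

Given a nonempty sequence $S_1,\dots,S_t$ of members of $\mathcal F$, define

$$\Phi_i=\max_{j\le t}f(S_1,\dots,S_i,S_j)\qquad(0\le i\le t)\ .$$

The sequence is an *$R$-cascade* if $\Phi_i\ge R\cdot f(S_i)$ for every $i\ge1$. The *cascade number* $\kappa=\kappa(\mathcal F)$ is the largest $R$ for which an $R$-cascade exists. The maximum is attained, since $f$ takes finitely many values.

**Theorem 2.1.** *Every catalog satisfies $\rho(\mathcal F)\ge\kappa(\mathcal F)$.*

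*Proof.* Let $S_1,\dots,S_t$ be a $\kappa$-cascade, and let $B_i$ be a term of it that attains the maximum in $\Phi_i$. Put $\varepsilon=2^{-(t+1)}$. In round $i=1,\dots,t$ the adversary makes two offers:

1. an *expensive* offer of $B_i$, at cost $1-(2^i-1)\varepsilon$;
2. a *cheap* offer of $S_i$, at cost $2^i\varepsilon$.

If the algorithm accepts the cheap offer, the adversary offers $S_i$ once more, at cost $\varepsilon$, and stops. There are two cases.

- *The cheap offer of round $i$ is accepted.* It does not fit together with any expensive offer made so far, and all earlier cheap offers were rejected. Hence $f(\mathrm{ALG})\le f(S_i)$. The expensive offer of round $i$, the earlier cheap offers and the last offer have total cost
$$1-(2^i-1)\varepsilon+(2^i-2)\varepsilon+\varepsilon=1\ .$$
Thus $f(\mathrm{OPT})\ge\Phi_i\ge\kappa f(S_i)$.

- *No cheap offer is accepted.* Each expensive offer costs more than $1/2$, so the algorithm holds at most one. Hence $f(\mathrm{ALG})\le f(S_j)$ for some $j$. The cheap offers cost less than 1 in total, so $f(\mathrm{OPT})\ge f(S_1,\dots,S_t)\ge\Phi_j\ge\kappa f(S_j)$. □

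Half of this bound survives without repeated offers.

**Theorem 2.2.** *Suppose that $\kappa\ge4$ and that each member is offered at most once. Then every deterministic algorithm has ratio at least $\kappa/2$.*

*Proof.* Keeping only the first occurrence of each member preserves a cascade. So let $S_1,\dots,S_t$ be a $\kappa$-cascade with distinct terms, and let $S_p$ be a term of largest value $M$. Offer $S_p$ at cost 1. Then offer $S_1,\dots,S_{p-1}$ at cost $1/t$ each, and stop as soon as one of these is accepted.

If $S_i$ is accepted, then $f(\mathrm{ALG})\le f(S_i)$ and $f(\mathrm{OPT})\ge\max\{M,f(S_1,\dots,S_i)\}\ge\Phi_i/2\ge\kappa f(S_i)/2$. Otherwise $f(\mathrm{ALG})\le M$ and $f(\mathrm{OPT})\ge f(S_1,\dots,S_{p-1})\ge\Phi_p-2M\ge\kappa M/2$. □

## 3 $\max\{\kappa,10\}$-competitive Algorithm

The algorithm divides the catalog into levels and attends only to the highest level offered so far. The levels are chosen so that any one member pays for itself, for all lower levels, and for one more member of its own level. The rest of OPT is paid for by the amount by which the algorithm's value exceeds that of this one member.

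**Definitions and notations.** An *$R$-ranking* assigns an integer level to each member of $\mathcal F$ such that, for every level $q$,

$$f(\mathcal F_{<q},S,B)\le R\cdot f(S)\qquad\text{for all }S,B\text{ of level }q\ .\tag{1}$$

Here $\mathcal F_{<q}$ is the family of members of level below $q$, and $B=S$ is allowed. An offer is *small* if its cost is at most $1/4$, *large* if its cost exceeds $1/2$, and *medium* otherwise.

**Lemma 3.1.** *The smallest $R$ for which an $R$-ranking exists is $\kappa$. Both $\kappa$ and a $\kappa$-ranking can be found with a number of operations and evaluations of $f$ that is polynomial in $|\mathcal F|$.*

*Proof.* Consider an $R$-ranking and any sequence $S_1,\dots,S_t$. Let $q$ be the highest level in the sequence, and let $S_i$ be its first term of level $q$. For each $j$, apply (1) with $S=S_i$, taking $B=S_j$ if $S_j$ has level $q$ and $B=S_i$ otherwise. This gives $\Phi_i\le Rf(S_i)$. Hence $\kappa\le R$.

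For the converse, start with $\mathcal G=\mathcal F$. Order $\mathcal G$ as $S_1,\dots,S_t$, choosing as $S_i$ an unchosen member that maximizes

$$\gamma_i(S)=\max_{B\in\mathcal G}\frac{f(S_1,\dots,S_{i-1},S,B)}{f(S)}\ .$$

Let $p$ minimize $\gamma_p(S_p)$, and call this minimum $R_{\mathcal G}$. The ordering contains all of $\mathcal G$, so it is an $R_{\mathcal G}$-cascade and $R_{\mathcal G}\le\kappa$. By the choice of $S_p$, every $S\in\{S_p,\dots,S_t\}$ has $\gamma_p(S)\le R_{\mathcal G}$.

Make $\{S_p,\dots,S_t\}$ the top level of $\mathcal G$. Repeat with $\mathcal G=\{S_1,\dots,S_{p-1}\}$ until nothing is left. The result is an $R$-ranking, where $R\le\kappa$ is the largest $R_{\mathcal G}$ encountered. By the first part, $R=\kappa$. □

### 3.1 The Algorithm

We first describe a procedure with parameters $\lambda,\beta,\mu$. Write $h(\mathcal X)=f(\mathcal X)-\mu$. The procedure maintains a record $\mathcal A$ and a queue $\mathcal Q\subseteq\mathcal A$, and it holds only the offers in $\mathcal Q$. Initially $\mathcal A=\mathcal A_0$, where $h(\mathcal A_0)\ge0$. Unless stated otherwise, $\mathcal A_0$ and the initial queue are empty.

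> **Algorithm 1: queue**$(\lambda,\beta,\mu)$, on receiving an offer $X$ with $c(X)\le\beta$.
>
> 1. If $f(X\mid\mathcal A)<\lambda\,c(X)\,h(\mathcal A)$, reject $X$.
> 2. Otherwise add $X$ to $\mathcal A$ and to the back of $\mathcal Q$. While $c(\mathcal Q)>\beta$, remove the offer at the front of $\mathcal Q$.

The next procedure handles the offers of one level.

> **Algorithm 2: anchor.**
>
> **Stage 0** (all offers so far are large). Hold the first offer. In later stages no large offer is held.
>
> **Stage 1** (a medium offer has arrived, but no small one). Let $S$ be the first medium offer. Hold $S$ and the earliest medium offer $T$ that maximizes $f(T\mid S)$. Initially $T=S$.
>
> **Stage 2** (a small offer has arrived). Let $Z$ be the first small offer. On its arrival, initialize as follows.
>
> - If Stage 1 was skipped, let $Y=Z$, $\mathcal A_0=\{Z\}$ and $\mathcal Q=\emptyset$.
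> - Otherwise, let $Y$ be the one of $Z,S$ with smaller value, and let $\mathcal A_0=\{Z,S,T\}$. Let $\mathcal Q$ consist of an offer $X_0\in\{S,T\}$ that maximizes $f(Z,X_0)$.
>
> Pass all later small and medium offers to **queue**$(4,\frac34,f(Y))$. Hold $Z$ and $\mathcal Q$.

In every stage the held offers cost at most 1, and each of them is either new or was held in the previous step. The main algorithm is given a ranking.

> **Algorithm 3: rank**, on the arrival of an offer $X$.
>
> 1. If $X$ is the first offer, or its level exceeds that of all earlier offers, drop everything and start a new copy of **anchor** with $X$.
> 2. Otherwise, if the level of $X$ is the highest seen so far, pass $X$ to the current copy.
> 3. Otherwise reject $X$.

### 3.2 Competitive Analysis

**Lemma 3.2.** *At any time during a run of **queue**:*

1. *Every offer $X$ passed to it satisfies $f(X\mid\mathcal A)\le\lambda c(X)h(\mathcal A)$.*
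2. *If $\mathcal P$ is a suffix of the sequence of offers added to $\mathcal A$ after initialization, then*
$$f(\mathcal P\mid\mathcal A_0)\ge\frac{\lambda c(\mathcal P)}{1+\lambda c(\mathcal P)}\,h(\mathcal A)\ .$$

*Proof.* If $X$ was accepted, then $f(X\mid\mathcal A)=0$. If it was rejected, the first inequality held on its arrival. Since then the left side has not increased and the right side has not decreased.

For the second part, let $\mathcal A'=\mathcal A\setminus\mathcal P$. Each $X\in\mathcal P$ raised $h$ by at least $\lambda c(X)h(\mathcal A')$, so $h(\mathcal A)\ge(1+\lambda c(\mathcal P))h(\mathcal A')$. The claim follows because $f(\mathcal P\mid\mathcal A_0)\ge f(\mathcal P\mid\mathcal A')=h(\mathcal A)-h(\mathcal A')$. □

We note two further facts. First, if $c(\mathcal O)\le1$ and every $X\in\mathcal O$ satisfies the inequality in part 1, then submodularity gives

$$h(\mathcal O\cup\mathcal A)\le(1+\lambda)\,h(\mathcal A)\ .\tag{2}$$

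Second, if $D$ is the most recent offer to have left the queue, then

$$c(\mathcal Q)+c(D)>\beta\ .\tag{3}$$

Let $\mathcal C$ denote the collection held by **anchor**.

**Claim 3.3.** *Throughout Stage 2, $h(\mathcal C)\ge h(\mathcal A)/2$.*

*Proof.* Let $\mathcal C_0$ be the collection held at the start of the stage. If Stage 1 was skipped, then $\mathcal C_0=\mathcal A_0$. Otherwise, by submodularity and since $\mu\le f(Z)$,

$$h(\mathcal A_0)\le f(Z,S)+f(Z,T)-f(Z)-\mu\le2f(Z,X_0)-2\mu=2h(\mathcal C_0)\ .$$

Until an offer leaves the queue, the same offers are added to $\mathcal C_0$ and to $\mathcal A_0\supseteq\mathcal C_0$. Hence $h(\mathcal C)-h(\mathcal C_0)\ge h(\mathcal A)-h(\mathcal A_0)\ge0$, and the claim is preserved.

The offer $X_0$, if present, is the first to leave. So once an offer has left, $\mathcal Q$ is a suffix as in Lemma 3.2, and $c(\mathcal Q)>\frac34-\frac12=\frac14$ by (3). Therefore

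$$h(\mathcal C)\ge f(\mathcal Q\mid Z)\ge f(\mathcal Q\mid\mathcal A_0)\ge h(\mathcal A)/2\ .\qquad□$$

**Lemma 3.4.** *Suppose that **anchor** has received at least one offer, and let $\mathcal O$ be a collection of received offers with $c(\mathcal O)\le1$. Then there are received offers $Y$ and $B$ such that*

$$f(\mathcal O\mid Y,B)\le10\,\bigl(f(\mathcal C)-f(Y)\bigr)\ .$$

*Proof.* Let $B$ be a most expensive offer of $\mathcal O$, or any received offer if $\mathcal O$ is empty. Then $\mathcal O'=\mathcal O\setminus\{B\}$ contains no large offer. For every $Y$ we have $f(\mathcal O\mid Y,B)\le f(\mathcal O'\mid Y)$.

In Stage 0, $\mathcal O'$ is empty, and we let $Y$ be the held offer.

In Stage 1, $\mathcal O'$ consists of at most two medium offers. Taking $Y=S$ gives $f(\mathcal O'\mid S)\le2f(T\mid S)=2(f(\mathcal C)-f(S))$.

In Stage 2, take $Y$ as in the algorithm. Every medium offer $X$ that preceded $Z$ satisfies

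$$f(X\mid\mathcal A)\le f(X\mid S)\le f(S,T)-f(S)\le h(\mathcal A)\le4c(X)h(\mathcal A)\ .$$

The bound $f(X\mid\mathcal A)\le4c(X)h(\mathcal A)$ is trivial for $X=Z$, and it holds for later small and medium offers by Lemma 3.2. Thus (2) applies to $\mathcal O'$. Since $Y\in\mathcal A$ and $\mu=f(Y)$, Claim 3.3 gives

$$f(\mathcal O'\mid Y)\le h(\mathcal O'\cup\mathcal A)\le5h(\mathcal A)\le10h(\mathcal C)\ .\qquad□$$

**Theorem 3.5.** *Given an $R$-ranking, Algorithm **rank** is $\max\{R,10\}$-competitive. Consequently, every catalog satisfies $\kappa\le\rho(\mathcal F)\le\max\{\kappa,10\}$.*

*Proof.* Let $q$ be the highest level offered, and let $\mathcal O$ consist of the offers of level $q$ in OPT. The last copy of **anchor** received every offer of level $q$. Take $Y$ and $B$ from Lemma 3.4, which in particular gives $f(\mathrm{ALG})\ge f(Y)$. By (1),

$$\begin{aligned}f(\mathrm{OPT})&\le f(\mathcal F_{<q},Y,B)+f(\mathcal O\mid Y,B)\\&\le R\,f(Y)+10\bigl(f(\mathrm{ALG})-f(Y)\bigr)\\&\le\max\{R,10\}\,f(\mathrm{ALG})\ .\end{aligned}$$

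The second statement follows from Lemma 3.1 and Theorem 2.1. □

### 3.3 The catalog is not known in advance

We now give an algorithm that is told only a number $R$. It maintains the largest value $M$ of an offer so far. It also divides the small and medium offers into *lost* offers $\mathcal L$ and *pending* offers $\mathcal P$, both initially empty.

> **Algorithm 4: write-off**$(R)$, on the arrival of an offer $X$.
>
> 1. Update $M$. If $X$ is not large, add it to $\mathcal P$.
> 2. If $\mathcal P\ne\emptyset$, let $H$ be its earliest offer of largest value. If $f(\mathcal L)+M>R\,f(H)$, move all of $\mathcal P$ to $\mathcal L$.
> 3. If $\mathcal P=\emptyset$, hold one offer of value $M$. Otherwise hold $H$ and the queue produced by **queue**$(4,\frac12,0)$ on the small offers of $\mathcal P$.

**Lemma 3.6.** *Algorithm **write-off** is a valid online algorithm. If $S_1,\dots,S_t$ are the offers of $\mathcal L$ in the order in which they were moved there, then*

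$$R\,f(S_i)<f(S_1,\dots,S_{i-1})+M\qquad\text{for all }i\ .\tag{4}$$

*If $f(\mathcal L)+M\le RM$ at termination, then $f(\mathrm{OPT})\le(R+13)f(\mathrm{ALG})$.*

*Proof.* While $\mathcal P\ne\emptyset$, both $H$ and the queue can be maintained online, and each costs at most $1/2$. Suppose that a step ends with $\mathcal P=\emptyset$ and that the new offer has value below $M$. Then $M$ did not change. Had $\mathcal P$ been nonempty before the step, the test in Line 2 would have failed again, because $f(H)$ cannot have decreased. So $\mathcal P$ was empty, and an offer of value $M$ was already held. This proves validity.

Inequality (4) follows from Line 2, since $M$ never decreases.

The lost offers and the at most one large offer of OPT together have value at most $f(\mathcal L)+M$. If $\mathcal P=\emptyset$ at termination, this gives $f(\mathrm{OPT})\le RM=Rf(\mathrm{ALG})$.

Otherwise $f(\mathcal L)+M\le Rf(H)$. There are at most three pending medium offers in OPT, each of value at most $f(H)$. By (2), the pending small offers in OPT have value at most $5f(\mathcal A)$. Either $\mathcal Q=\mathcal A$, or $c(\mathcal Q)>1/4$ by (3). In both cases $f(\mathcal A)\le2f(\mathcal Q)$, by Lemma 3.2. Summing these contributions gives the ratio $R+3+10$. □

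**Theorem 3.7.** *There is a deterministic algorithm that is given only a number $K\ge\kappa(\mathcal F)$ and is $(2K+13)$-competitive.*

*Proof.* Run **write-off**$(2K)$. Suppose that $f(\mathcal L)+M>2KM$. Append to $S_1,\dots,S_t$ an offer $S_{t+1}$ of value $M$, so that (4) also holds for $i=t+1$. In the extended sequence, each of the two terms on the right side of (4) is at most $\Phi_i$. Hence $\Phi_i>Kf(S_i)$ for every $i$, contradicting $\kappa\le K$. So Lemma 3.6 applies. □

## 4 Bounds in Terms of $\Delta$, $w(U)$ and $n$

By Theorems 2.1 and 3.5, a lower bound needs only a cascade and an upper bound needs only a ranking. We first show that the $(\Delta+1)$-competitive algorithm of [12, Theorem 5.6] is optimal.

**Theorem 4.1.** *For every $\Delta\ge1$, every deterministic algorithm for OBMC with set weights at most $\Delta$ has ratio at least $\Delta+1$. Ratio $\max\{\Delta+1,10\}$ is achievable for every monotone submodular objective whose single members have values in $[1,\Delta]$.*

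*Proof.* Take $\lceil\Delta^2\rceil$ singletons of weight 1, followed by a singleton of weight $\Delta$. This is a $(\Delta+1)$-cascade. For the upper bound use a single level, for which $f(S,B)\le f(S)+\Delta\le(\Delta+1)f(S)$. □

### 4.1 The total weight

**Theorem 4.2.** *Let $W\ge90$. The optimal ratio of a deterministic algorithm for OBMC that knows only that $w(U)=W$ is $R=(1+\sqrt{1+4W})/2$.*

*Proof.* We have $R(R-1)=W$ and $R\ge10$. Give level 2 to sets of weight at least $R-1$, and level 1 to all others. At level 2, the left side of (1) is at most $W\le Rw(S)$. At level 1, it is at most $w(S)+R-1\le Rw(S)$. The level of a set can be computed on its arrival, so **rank** can be run and is $R$-competitive.

For the lower bound, take $\lfloor(R-1)^2\rfloor$ elements of total weight $(R-1)^2$. All have weight 1 except the last, whose weight lies in $[1,2)$. Follow them with an element of weight $R-1$, so that the total is $W$. Consider the singletons in this order. Every term has $\Phi_i\ge1+(R-1)=R$, which suffices for the terms of weight 1. The last two terms have weight at most $R-1$ and $\Phi_i=W$. So the sequence is an $R$-cascade. □

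Knowledge of $w(U)$ is necessary.

**Theorem 4.3.** *No deterministic algorithm without advance information on the ground set is $o(w(U))$-competitive. This holds even for unit weights and pairwise disjoint sets.*

*Proof.* Suppose that an algorithm has ratio $g(n)=o(n)$ on such instances with $n$ elements. Choose $b$ so that $g(n)<n/2$ for all $n\ge b$. Offer a set of $b$ elements at cost 1, followed by new singletons, the $i$th at cost $2^{-i}$.

Suppose that the $i$th singleton is the first to be accepted, and end the input there. Then $n=b+i$, the algorithm covers one element, and OPT covers $\max\{b,i\}\ge n/2$ elements. This is impossible, so no singleton is ever accepted. But then $g(b+i)\ge i/b$ for every $i$, a contradiction. □

When the total weight is known, one algorithm attains all three bounds of [12] up to a constant factor.

**Theorem 4.4.** *Let $f$ be monotone submodular, with $f(S)\ge1$ for every member $S$. There is a deterministic algorithm that is given only a number $W\ge f(\mathcal F)$ and has ratio at most $4\min\{\frac1{1-r},\,\Delta+1,\,\sqrt W+1\}$.*

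*Proof.* Run **queue**$(1,1,0)$ with one exception. If an offer of value at least $\sqrt W$ and cost at least $1-1/\sqrt W$ arrives, hold it alone from then on. In that event the ratio is at most $\sqrt W$, and $\sqrt W\le\min\{\Delta,\frac1{1-r}\}$.

Otherwise $f(\mathrm{OPT})\le2f(\mathcal A)$ by (2), and we are done if $\mathcal Q=\mathcal A$. If not, let $D$ be the last offer to have left the queue. The queue is nonempty, so $f(\mathcal Q)\ge1$. Apply Lemma 3.2 to the suffixes $\mathcal Q$ and $\mathcal Q\cup\{D\}$, and use (3):

$$f(\mathcal A)\le\frac{2f(\mathcal Q)}{1-c(D)}\ ,\qquad f(\mathcal A)\le2f(\mathcal Q,D)\le2\bigl(1+f(D)\bigr)f(\mathcal Q)\ .$$

So the ratio is at most $4\min\{\frac1{1-c(D)},1+f(D)\}$. Here $c(D)\le r$ and $f(D)\le\Delta$. Since $D$ did not trigger the exception, the minimum is also at most $\sqrt W+1$. □

### 4.2 The number of elements

For $n\ge2$, let $R_n\ge2$ be the unique solution of

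$$\left(\frac R{R-1}\right)^{n-1}=R\ .$$

Since $\frac1R\le\ln\frac R{R-1}\le\frac1{R-1}$, we have $(R_n-1)\ln R_n\le n-1\le R_n\ln R_n$. Hence $R_n=(1+o(1))\,n/\ln n$.

**Theorem 4.5.** *The largest cascade number of a weighted set system on $n\ge2$ elements is $R_n$. For $n\ge23$, this is also the largest value of $\rho$. An algorithm that knows only $n$ can achieve ratio $R_{n+1}+13$.*

*Proof.* Let $R=R_n$ and $a=R/(R-1)$. Take singletons of weights $1,a,\dots,a^{n-2}$, followed by a singleton of weight $R-1$. For $i\le n-1$,

$$\Phi_i\ge(R-1)+\frac{a^i-1}{a-1}=(R-1)a^i=R\,a^{i-1}\ .$$

Also $\Phi_n\ge(R-1)a^{n-1}=R(R-1)$. So the sequence is an $R_n$-cascade.

Conversely, consider an $R$-cascade on $n$ elements with $R>1$. Its heaviest term has weight $\Phi_0$, so $\Phi_t\ge R\,\Phi_0$. At each step,

$$\Phi_i\le\Phi_{i-1}+w(S_i)\le\Phi_{i-1}+\Phi_i/R\ ,$$

so $\Phi$ grows by a factor of at most $R/(R-1)$. It can grow only at the at most $n$ steps at which $S_1\cup\dots\cup S_i$ grows. At the last of these steps it does not grow, because $\Phi_{i-1}$ already equals the weight of the entire union (take $j=i$). Hence $R\le(R/(R-1))^{n-1}$, which means that $R\le R_n$.

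Since $(10/9)^{22}>10$, we have $R_n>10$ for $n\ge23$. The second statement then follows from Theorem 3.5.

For the third, run **write-off** with $R=R_{n+1}$. By (4), adding $S_i$ multiplies $f(S_1,\dots,S_{i-1})+M$ by at most $1+1/R$. It has no effect unless $S_i$ contains a new element. Thus $f(\mathcal L)+M\le(1+1/R)^nM\le RM$, and Lemma 3.6 applies. □

**Theorem 4.6.** *If it is known that at most $n$ items will arrive, the optimal deterministic ratio for ROK is $(1+o(1))\,n/\ln n$.*

*Proof.* The upper bound follows from Theorem 4.5, with one element per item.

For the lower bound, let $R$ be the largest integer with $1+R+\lceil(R+1)\ln R\rceil\le n$. Then $R=(1+o(1))\,n/\ln n$. Offer an item of value $R$ and cost 1. Then offer up to $n-1$ items of cost $1/n$, and stop when one of them is accepted. The $i$th of these has value $v_i=\max\{1,V_{i-1}/R\}$, where $V_i=v_1+\dots+v_i$.

If the $i$th is accepted, the algorithm has value $v_i$, while OPT has at least $\max\{R,V_{i-1}\}=Rv_i$. Otherwise the algorithm has value at most $R$, while OPT has at least $V_{n-1}=R(1+1/R)^{n-1-R}\ge R^2$. □

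We close this section with the example from the introduction.

**Corollary 4.7.** *If $\mathcal F$ consists of all nonempty subsets of a ground set with weights $1,\dots,n$, then $\rho(\mathcal F)=(1+o(1))\,n^{2/3}$.*

*Proof.* Let $W=n(n+1)/2$, with $n$ large. For the upper bound, let $R$ be the least integer with $R^2(R-1)\ge2W$. Use three levels, given by the weight ranges $[1,R-1]$, $[R,W/R)$ and $[W/R,W]$. The lowest and highest levels satisfy (1) as in Theorem 4.2. At the middle level, the left side of (1) is at most

$$\frac{R(R-1)}2+\frac WR+w(S)\le R(R-1)+w(S)\le Rw(S)\ .$$

For the lower bound, fix $\delta\in(0,1)$ and let $R=(1-\delta)n^{2/3}$. Form a set $B$ by taking elements in decreasing order of weight until $w(B)\ge R^2/2$. List the remaining singletons in increasing order, followed by $B$. The singleton of weight $i$ has $\Phi_i\ge i^2/2+R^2/2\ge Ri$. For large $n$, also $W\ge R(R^2/2+n)\ge Rw(B)$. So this is an $R$-cascade. □

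## 5 Lower Bound for Small Costs

The equality $\rho=\kappa$ can fail when $\kappa$ is small. The adversary below offers sets that cover, more cheaply, what the algorithm already covers. Accepting many of them wastes budget immediately. Rejecting them leaves the algorithm with too little room when new sets arrive.

**Theorem 5.1.**

1. *For all sufficiently large $k$ divisible by 5, every deterministic algorithm for OBMC with all costs equal to $1/k$ has ratio at least $2.1$.*
2. *There is a set system with $\kappa\le2$ and $\rho\ge2.1$.*

*Proof.* We use three types of sets. *Rows* have weight-to-cost ratio 1, *columns* have ratio $5/2$, and *fresh sets* have ratio $5/4$. For part 1, every such set has cost $1/k$. For part 2, every such set has weight $1/k$. In both parts all costs are at most $1/k$.

For convenience we scale the weights so that every element has weight $1/(4k^2)$. All the sets and intersections below then contain an integral number of elements. In part 2, the catalog consists of all $4k$-element subsets of a ground set of size $20k^2$. Its members have equal weights, so a single level is a 2-ranking and $\kappa\le2$.

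**Ending the input.** Suppose that the algorithm covers a set $C$, and that some earlier offers of total cost at most 1 cover weight $E$ outside $C$. The adversary can then offer $C$ at total cost $1/k$ and stop. In part 1 it offers $C$ as one set. In part 2 it repeats the sets that the algorithm holds.

The algorithm ends with weight at most $w(C)$, while $w(\mathrm{OPT})\ge w(C)+E-O(1/k)$. It therefore suffices to reach a state in which

$$E\ge1.1\,w(C)+10^{-4}-O(1/k)\ .\tag{5}$$

**Phase 1.** Offer $2k$ disjoint rows. Then choose $k$ of them, including all those that the algorithm holds. Their union $V$ has weight 1. Call the other $k$ rows *spare*.

**Phase 2.** Partition $V$ into columns, each of which meets all $k$ chosen rows in the same weight. Offer the columns one at a time. At any moment, let $x$ and $y$ be the total weights of the rows and of the columns that the algorithm holds. These sets cost $x+\frac25y$ and cover weight $y+x(1-y)$.

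Suppose that $y$ reaches $7/20$. At the first such moment $y\le1/2$, since $k$ is large. Using $x\le1-\frac25y$, we get

$$w(C)\le1-\tfrac25\,y(1-y)\le1-\tfrac25\cdot\tfrac7{20}\cdot\tfrac{13}{20}=0.909\ .$$

The spare rows give $E=1$. So (5) holds, and the adversary ends the input.

**Phase 3.** Otherwise all columns have been offered, and $y<7/20$ from now on. Offer $3k$ fresh sets, disjoint from each other and from all rows. Let $x$ and $y$ refer to the state after these offers, and put $s=\frac12-x$. Then

$$w(C)\le y+x(1-y)+\tfrac54\left(1-x-\tfrac25y\right)=\tfrac98+\left(\tfrac14+y\right)s\ .$$

The fresh sets that the algorithm does not hold have total cost at least 1. There are two cases.

- *$s\le0$.* Then $w(C)\le9/8$, while these fresh sets give $E\ge5/4-O(1/k)$. Since $1.1\cdot\frac98=1.2375$, inequality (5) holds.

- *$s>0$.* Take all the columns that the algorithm does not hold. They cost $\frac25(1-y)$ and cover weight $(1-x)(1-y)$ outside $C$. Filling the remaining budget with fresh sets outside $C$ gives $E\ge\frac54+(1-y)s-O(1/k)$. As $y<0.35$ and $s\le\frac12$,
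$$E-1.1\,w(C)\ge0.0125+(0.725-2.1y)s-O(1/k)\ge0.0075-O(1/k)\ .$$

In both cases (5) holds, and the theorem follows. □

## 6 Conclusion

For a known catalog with arbitrary costs and repeated offers, the optimal deterministic ratio equals the cascade number whenever that number is at least 10. This gives exact bounds in terms of $\Delta$ and of a known $w(U)\ge90$, and an asymptotically exact bound in terms of $n$.

Some questions remain. The least constant $c$ such that $\rho\le\max\{\kappa,c\}$ for all catalogs lies between 2.1 and 10. We have not optimized the bound 2.1 for equal costs. It would also be interesting to characterize the ratio of a catalog when costs are bounded by a given $r<1$, since the adversary of Theorem 2.1 uses costs close to 1.
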